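# Near best interpolation by neural networks with a fixed hidden layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden layer chosen before the data, as in the extreme learning machine, spans a linear space. We ask how many neurons it needs if, at every set of at most $n$ nodes of separation radius at least $q$ in the unit ball of $\mathbb R^d$, $d\ge2$, every continuous function is to have an interpolant that is also a near best uniform approximant from this space. For large $n\le(32q)^{-d}$ the answer is $d\,n^{1-1/d}/q$, up to logarithmic factors. This many neurons suffice for every bounded sigmoidal activation and for ReLU, and they are necessary for every piecewise linear activation. Suppose that the interpolant must also be bounded on all of $\mathbb R^d$ and tolerate input disturbances comparable to $q$. Then the answer for Heaviside neurons in fixed dimension changes to $n^{1-2/(d(d+1))}/q$, up to one logarithm. Independent Gaussian weights attain this second order, for every bounded sigmoidal activation with sufficiently large gain.

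*Keywords:* Neural networks; Interpolation; Best approximation; Extreme learning machine; Robustness

## 1. Introduction

A single hidden layer feed-forward neural network (SLFN) on $\mathbb R^d$ is a function

$$N(x)=\sum_{k=1}^L c_k\,\sigma(w_k\cdot x+b_k).\tag{1}$$

The pairs $(w_k,b_k)$ form its hidden layer, and the $c_k$ are its output weights. The activation $\sigma$ is sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Examples are the logistic function and the Heaviside function $H=\mathbf 1_{[0,\infty)}$. Networks with a continuous sigmoidal activation approximate every continuous function on a compact set [7].

In practice a network is fitted to finitely many samples. The extreme learning machine (ELM) [11] draws the hidden layer at random and fits only the output weights. For suitable activations, $n$ neurons then interpolate $n$ samples, but nothing follows about the interpolant away from the nodes.

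Cao, Lin and Xu [6] asked for networks that interpolate and at the same time approximate nearly as well as possible. Using a duality lemma of Narcowich and Ward [16], they arrived at $O(1/q)$ neurons for nodes in $[0,1]$ with separation radius $q$. The lemma concerns linear subspaces, so their argument proves a theorem about the span of a fixed hidden layer (see Remark 2). They closed with two problems: how to select the input weights, and how to obtain robustness against input disturbances.

In several variables the duality method has been applied to spaces that resolve the whole domain at scale $q$ [15,16]. On a compact $d$-dimensional domain this costs about $q^{-d}$ basis functions, however few nodes there are. Fixed and random layers attain optimal rates in $L^2$ Sobolev norms, the latter up to logarithms [10,12,18]. Random networks separate a given pair of classes [8]. There are also memorization results [2] and laws of robustness [5,19] for hidden layers that depend on the data. To our knowledge, none of this work determines how large one layer must be to serve all node sets.

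The purpose of this paper is to determine that size up to logarithmic factors. Two different orders appear:

$$\frac{n^{1-1/d}}{q}\qquad\text{and}\qquad\frac{n^{\gamma}}{q},\qquad \gamma=1-\frac{2}{d(d+1)}.\tag{2}$$

The first governs near best interpolation. It is attained by pairing neurons into thin random slabs, and it is necessary for piecewise linear activations. The second governs robust interpolants that are bounded on $\mathbb R^d$. It is attained by an ELM with steep neurons, and it is necessary for every Heaviside layer. Both expressions reduce to the order $1/q$ of [6] when $d=1$.

Section 2 states the results and Section 3 discusses them. The proofs are in the Appendix.

## 2. Main results

Throughout, $d\ge2$, $B$ is the closed unit ball of $\mathbb R^d$, and

$$2\le n\le(32q)^{-d}.$$

Let $\mathcal X(n,q)$ be the family of sets $X\subset B$ with at most $n$ points and mutual distances at least $2q$. We write $\|f\|=\sup_B|f|$ and $\|\sigma\|=\sup_{\mathbb R}|\sigma|$. For a fixed hidden layer, $V$ denotes the linear space of all networks (1), and $E_V(f)=\min_{N\in V}\|f-N\|$.

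We call the layer *$M$-interpolating* if, for every $X\in\mathcal X(n,q)$ and every $y\in[-1,1]^X$, some $N\in V$ satisfies $N|_X=y$ and $\|N\|\le M$.

This property is equivalent to near best interpolation. If it holds, we may interpolate the residual of a best approximant and obtain $N\in V$ with

$$N|_X=f|_X,\qquad \|f-N\|\le(1+M)E_V(f).\tag{3}$$

Conversely, suppose (3) holds for all continuous $f$. Taking a continuous extension of $y$ bounded by $1$ shows that the layer is $(2+M)$-interpolating.

**Theorem 1.** *Let $\sigma$ be bounded and sigmoidal, and let $0<\varepsilon\le1$. There is a hidden layer with*

$$L\le C\,\frac{d\,n^{1-1/d}}{q}\,\log\frac{dn}{q}$$

*neurons, where $C$ depends only on $\varepsilon$ and $\|\sigma\|$, with the following property. For every $X\in\mathcal X(n,q)$ there is a linear map $I_X:\mathbb R^X\to V$ such that*

$$(I_Xy)|_X=y,\qquad \sup_{\mathbb R^d}|I_Xy|\le(1+\varepsilon)\max|y|.$$

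*The output weights of $I_Xy$ satisfy $\sum|c_k|\le3n\max|y|$.*

Since $t_+-(t-1)_+$ is bounded and sigmoidal, twice as many ReLU neurons give the same operators.

**Corollary 1.** *For the layer of Theorem 1, every bounded $f$ has, at every $X\in\mathcal X(n,q)$, an interpolant $N\in V$ with $\|f-N\|\le(2+\varepsilon)E_V(f)$.*

The next theorem shows that the dependence on each of $n$, $q$ and $d$ is correct up to logarithms.

**Theorem 2.** (a) *Let $\sigma$ be piecewise linear with finitely many pieces, jumps being allowed. If $n\ge n_0(M)$, every $M$-interpolating layer satisfies*

$$L\ge c\,\frac{d\,n^{1-1/d}}{q\,\sqrt{\min\{d,\log(nd)\}}},$$

*where $c>0$ depends only on $M$ and the number of pieces.*

(b) *Let $\sigma$ be the logistic function. There is $c=c(d)>0$ such that the following holds for $n\ge n_0(d)$. If all data $y\in\{\pm1\}^X$, $X\in\mathcal X(n,q)$, can be interpolated from $V$ with $\sum|c_k|\le\exp(cn^{1/d})$, then $L\ge c\,n^{1-1/d}/q$.*

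The interpolants of Theorem 1 consist of ridges much thinner than $q$, so a small disturbance of a node can destroy the output. We therefore call a layer *$(M,\kappa)$-robust* if, for every $X=\{x_i\}\in\mathcal X(n,q)$ and every $y\in\{\pm1\}^X$, some $N\in V$ satisfies

$$|N|\le M\ \text{ on }\mathbb R^d,\qquad |N(x)-y_i|\le\tfrac12\ \text{ whenever }|x-x_i|\le\kappa q.\tag{4}$$

Thus small disturbances preserve the labels, and no input produces a large output. Let $\gamma$ be as in (2).

**Theorem 3.** *Let $\sigma$ be bounded and sigmoidal, and let $0<\varepsilon\le1$. Let $(w_k,b_k)=K\theta_k$, where $\theta_1,\dots,\theta_L$ are independent standard Gaussian vectors in $\mathbb R^{d+1}$ and*

$$L\ge C\,\frac{n^\gamma}{q}\,\log\frac1q .$$

*With probability at least $1-1/L$, the following holds for all gains $K$ above a value that depends on the sample and on $\sigma$. For every $X\in\mathcal X(n,q)$ and $y\in[-1,1]^X$ there is $N\in V$ with $N|_X=y$ and*

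$$|N(x)|\le1+\varepsilon,\qquad |N(x)-N(x')|\le\varepsilon+C\,\frac{|x-x'|}{q}\qquad(x,x'\in\mathbb R^d).$$

*Here $C$ depends only on $d$, $\varepsilon$ and $\|\sigma\|$.*

In particular, this ELM satisfies (3) with constant $2+\varepsilon$. For $\varepsilon=1/4$ it is $(2,\kappa)$-robust with $\kappa=1/(4C)$. The exponent $\gamma$ cannot be improved by any selection of Heaviside neurons.

**Theorem 4.** *Let $\sigma=H$, $M\ge1$ and $0<\kappa\le1$. There are $c>0$ and $n_0$, depending only on $d,M,\kappa$, such that for $n\ge n_0$ every $(M,\kappa)$-robust layer satisfies $L\ge c\,n^\gamma/q$.*

**Corollary 2.** *Let $\sigma=H$, and fix $d$ and a sufficiently small $\kappa>0$. Let $L_{\rm int}$ and $L_{\rm rob}$ be the least sizes of a $2$-interpolating layer and of a $(2,\kappa)$-robust layer. For large $n$,*

$$c\,\frac{n^{1-1/d}}q\le L_{\rm int}\le C\,\frac{n^{1-1/d}}q\log\frac1q,\qquad c\,\frac{n^{\gamma}}q\le L_{\rm rob}\le C\,\frac{n^{\gamma}}q\log\frac1q .$$

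When $q$ is of order $n^{-1/d}$, the two orders are $n$ and $n^{1+(d-1)/(d(d+1))}$. In dimensions two and three the second is $n^{7/6}$.

**Remark 1.** Theorem 3 is sharp up to its logarithm for every bounded sigmoidal $\sigma$. Suppose that the Gaussian layer is $(M,\kappa)$-robust along a sequence $K\to\infty$. The limiting Heaviside neurons are almost surely linearly independent off their hyperplanes, so for fixed data the output weights stay bounded. A subsequential limit satisfies (4) almost everywhere, which is all that the proof of Theorem 4 uses.

**Remark 2.** Theorem 1 of [6] is stated with the best error over all networks of the same width in place of $E_V(f)$. In that form it fails. Let $\sigma(t)=t_+-(t-1)_+$ and $X=\{0,\frac14,\frac12\}$. Let $f_0$ be a network of width $L$ with $2L$ distinct kinks in $(\frac34,1)$. Put $f=f_0+\varepsilon g$, where $g$ is continuous, $|g|\le1$ and $g|_X=(0,1,0)$. The best error is at most $\varepsilon$. For fixed $C$ and small $\varepsilon$, a network of width $L$ within $C\varepsilon$ of $f$ has a kink near each kink of $f_0$. It is therefore affine on $[0,\frac12]$ and cannot interpolate $f$.

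## 3. Conclusions

For Heaviside networks with a hidden layer chosen in advance, Corollary 2 answers the two closing questions of [6] up to a logarithm. If only interpolation and near best approximation are wanted, the neurons should come in close parallel pairs. If robustness in the sense of (4) is wanted as well, the cost rises by a power of $n$, and independent Gaussian weights are as good as any others.

Several points remain open. We have not removed the logarithms or estimated the gain $K$. Theorem 4 uses the bound on all of $\mathbb R^d$, and it does not cover smooth neurons of moderate slope. We have also not determined how many Gaussian neurons are needed when robustness is not required.

## Appendix A

### A.1. Tools

We write $\tilde x=(x,1)$ and $p=2d/(d+1)$, so that $1<p<2$. The notation $A\lesssim A'$ means $A\le CA'$. We use the standard fact that $J$ affine functions $\ell_j$ on $\mathbb R^d$ produce at most $(J+1)^d$ vectors $(H(\ell_j(x)))_{j\le J}$.

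The first lemma follows at once from the relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1]. We apply it only to semialgebraic families, so measurability causes no difficulty.

**Lemma 1.** *Let $\omega_1,\dots,\omega_J$ be independent with law $P$. Let $\mathcal R$ be a family of sets that cuts out at most $\Pi$ subsets from any $2J$ points. If $0<\eta\le1$ and $\log(8\Pi/\delta)\le\eta^2J\tau/16$, then with probability at least $1-\delta$,*

$$\big|J^{-1}\#\{j:\omega_j\in R\}-P(R)\big|\le\eta\max\{P(R),\tau\}\qquad(R\in\mathcal R).$$

The second is Matoušek's theorem on approximations for half-spaces [14]; see also [20].

**Lemma 2.** *For every finitely supported probability measure on $\mathbb R^d$ and every $0<t\le1$, there is a probability measure with at most $C_dt^{-p}$ atoms that differs from it by at most $t$ on every half-space.*

**Lemma 3.** *Let $\sigma$ be bounded and sigmoidal. Suppose that no nonzero vector is orthogonal to more than $2d$ of the vectors $\theta_1,\dots,\theta_L\in\mathbb R^{d+1}$. Then for all large $K$,*

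$$\sum_k|\sigma(K\theta_k\cdot\tilde x)-H(\theta_k\cdot\tilde x)|\le\Delta:=3d(1+\|\sigma\|)\qquad(x\in\mathbb R^d).$$

*Proof.* By compactness there is $\rho>0$ such that each unit vector $Y$ has $|\theta_k\cdot Y|<\rho$ for at most $2d$ indices. The same holds for $\tilde x$, because $|\tilde x|\ge1$. These indices contribute at most $2d(1+\|\sigma\|)$. The other terms tend to zero uniformly as $K\to\infty$. ∎

We also need the Radon inversion formula. For a Schwartz function $U$ and $\omega\in S^{d-1}$, put

$$U_\omega(s)=\tfrac12(2\pi)^{-d}\int_{\mathbb R}\widehat U(\rho\omega)|\rho|^{d-1}e^{i\rho s}\,d\rho .$$

Fourier inversion in polar coordinates and Plancherel's theorem give

$$U(x)=\iint U_\omega'(s)H(\omega\cdot x-s)\,ds\,d\omega,\qquad \iint|U_\omega'|^2\,ds\,d\omega=C_d\int|\xi|^{d+1}|\widehat U|^2\,d\xi.\tag{5}$$

### A.2. Proof of Theorem 1

We show that the incidences between nodes and random thin slabs form an expander graph, simultaneously for all node sets. Expanders are a known tool in sparse recovery [3] and discrete tomography [17].

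Put

$$\eta=\frac{\varepsilon}{32},\qquad A=1+\eta^{-1/2},\qquad h=\frac{\eta q}{3n^{1-1/d}},\qquad \tau=\frac h{2A}.$$

Let $S=\{x:s\le w\cdot x<s+h\}$, where $w$ is standard Gaussian in $\mathbb R^d$ and $s$ is independent and uniform on $[-A,A]$. Then $P(x\in S)\le\tau$ for all $x\in\mathbb R^d$. For $x\in B$, Chebyshev's inequality gives $P(x\in S)\ge(1-\eta)\tau$. Also

$$P(x,x'\in S)\le\tau P(|w\cdot(x-x')|<h)\le\frac{\tau h}{|x-x'|}.$$

Let $x\in X\in\mathcal X(n,q)$, and let $r_j\ge2q$ be the distance from $x$ to its $j$th nearest other node. Comparing volumes gives $r_j+q\ge qj^{1/d}$, so $r_j\ge\frac23qj^{1/d}$ and $\sum_jr_j^{-1}\le3n^{1-1/d}/q$. By Bonferroni's inequality, every $k$-point set $Y\subset X$ satisfies

$$(1-2\eta)k\tau\le P(S\cap Y\ne\emptyset)\le k\tau .$$

Draw $J=\lceil Cd\tau^{-1}\log(d/\tau)\rceil$ independent slabs. As $Y$ ranges over all $k$-point subsets of $\mathbb R^d$, the sets $\{S:S\cap Y\neq\emptyset\}$ cut out at most $(4J+1)^{dk}$ subsets from $2J$ slabs. For each $k\ge1$, apply Lemma 1 with $k\tau$ in place of $\tau$ and with $\delta=4^{-k}$. If $C$ is large, then with probability at least $2/3$:

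1. every $x\in\mathbb R^d$ lies in at most $(1+\eta)J\tau$ slabs;
2. every $k$-point subset of every $X\in\mathcal X(n,q)$ meets at least $(1-3\eta)J\tau k$ slabs.

Fix such slabs. We may assume that any $d+1$ of the vectors $(w,-s)$, $(w,-s-h)$ that come from different slabs are linearly independent, since this holds almost surely. Thus Lemma 3 applies. Our layer has two neurons for each slab, with difference

$$\sigma_S(x)=\sigma(K(w\cdot x-s))-\sigma(K(w\cdot x-s-h)).$$

Let $m=\lfloor(1-3\eta)J\tau\rfloor$. For large $C$ we have $m\ge(1-4\eta)J\tau$ and $\Delta\le\eta m$.

Now let $X=\{x_i\}$ be given. By property 2 and Hall's marriage theorem, we can assign to each node $m$ slabs that contain it, with no slab assigned twice. Let $\varphi_i$ be the average of $\sigma_S$ over the slabs assigned to $x_i$. Property 1 and Lemma 3 give

$$|\varphi_i(x_i)-1|\le\eta,\qquad \sum_i|\varphi_i(x)|\le\frac{1+\eta}{1-4\eta}+\eta\le1+7\eta\quad(x\in\mathbb R^d).$$

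Hence the matrix $\Phi=(\varphi_j(x_i))_{i,j}$ satisfies $\|\Phi-I\|_{\infty\to\infty}\le9\eta$. The map $I_Xy=\sum_j(\Phi^{-1}y)_j\varphi_j$ interpolates, and its norm is at most $(1+7\eta)/(1-9\eta)\le1+\varepsilon$. Its output weights have total size at most $2n(1-9\eta)^{-1}\max|y|\le3n\max|y|$. ∎

### A.3. Proof of Theorem 2

Put $r=16qn^{1/d}\le\frac12$, and choose $x_0$ uniformly in $\frac12B$. The distance from $x_0$ to a given hyperplane has density at most $C\sqrt d$.

(a) We may assume $rL\le nd$, since otherwise the claim holds. The breakpoints of $\sigma$ give at most $CL$ hyperplanes. Write the distance of such a hyperplane from $x_0$ as $ur/\sqrt d$, so that $u$ has density at most $Cr$. The hyperplane cuts from $B(x_0,r)$ a cap of relative volume at most

$$(1-u^2/d)_+^{d/2}\le e^{-u^2/2}.$$

Call it *near* if $u\le T$, where $T=\min\{\sqrt d,\,C_1\sqrt{\log(nd)}\}$. The expected number of near hyperplanes is at most $CrLT$. For large $C_1$, the expected total relative volume of the other caps is at most $1/6$. By Markov's inequality we can fix $x_0$ so that there are at most $3CrLT$ near hyperplanes, and the other closed caps cover at most half of $B(x_0,r)$.

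Let $Z$ be a maximal $2q$-separated subset of the uncovered part. Then $|Z|\ge\frac12(r/2q)^d\ge4^dn$. A neuron with no near hyperplane is affine on $Z$, so

$$D:=\dim V|_Z\le d+1+3CrLT.\tag{6}$$

We bound $D$ from below by a packing argument from compressed sensing [9]. Let $k=\lfloor n/2\rfloor$, and take $k$ disjoint groups of $4^d$ points in $Z$. Consider the sets that contain one point from each group. Each such set differs in fewer than $k/2$ groups from at most $2^k4^{dk/2}$ of them. A greedy choice therefore gives $2^{(d-1)k}$ sets, any two of which differ in at least $k/2$ groups.

Each chosen set $Y$ defines the functional $N\mapsto\sum_{x\in Y}N(x)$ on $V|_Z$, which we give the maximum norm. These functionals have norm at most $k$. The symmetric difference of two chosen sets belongs to $\mathcal X(n,q)$ and has at least $k$ points. By $M$-interpolation, the functionals are at mutual distance at least $k/M$.

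Comparing volumes gives $2^{(d-1)k}\le(1+2M)^D$, so $D\ge c_Mnd$. For $n\ge n_0(M)$, inequality (6) now yields $rLT\ge c\,nd$, which is the claim.

(b) Fix $x_0$ so that at most $C_drL$ of the hyperplanes $w_k\cdot x+b_k=0$ meet $B(x_0,5r)$. Call these neurons near.

For any other neuron put $t=w_k\cdot x_0+b_k$. Then $|w_k\cdot(x-x_0)|\le|t|/5$ on $B(x_0,r)$. The logistic function is holomorphic and bounded on $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|$, a region that contains the disc $|\zeta-t|\le|t|/2$. By Taylor expansion, the neuron is within $C(2/5)^m$ of a polynomial of degree $m$ on $B(x_0,r)$.

Choose an $n$-point set $X\in\mathcal X(n,q)$ in this ball, and let $m$ be the largest integer with $(m+1)^d\le n/2$. Suppose fewer than $n/2$ neurons are near. Then some measure $\mu$ on $X$ of total variation $1$ annihilates them and all polynomials of degree $m$. A network $N$ that interpolates the signs of $\mu$ satisfies

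$$1=\mu(N)\le C(2/5)^m\sum|c_k|.$$

This contradicts the hypothesis when $c$ is small and $n$ is large. Hence $C_drL\ge n/2$. ∎

### A.4. Proof of Theorem 3

Constants here may depend on $d$, $\varepsilon$ and $\|\sigma\|$. As in [6], we approximate a sum of bumps and use duality. The shape of each bump must be adapted to the node set, so that it avoids directions in which many nodes line up. Let

$$\Gamma_j=\{\omega\in S^{d-1}:\min_\pm|\omega\pm e_j|\le1/(2\sqrt d)\},\qquad j=1,\dots,d.$$

The following lemma is a counting argument of Loomis–Whitney type.

**Lemma 4.** *Every $X\in\mathcal X(n,q)$ has a partition $X_1\cup\dots\cup X_d$ such that each slab of width $q$ with normal in $\Gamma_j$ contains at most $Cn^{1-1/d}$ points of $X_j$.*

*Proof.* Take $d$ such slabs, one for each $j$. After sign changes, the matrix of their normals is within $1/2$ of the identity in operator norm. Their intersection therefore has diameter at most $2\sqrt d\,q$, and it contains at most $C_0$ nodes.

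For each $j$ separately, choose slabs with normal in $\Gamma_j$ for as long as some slab contains more than $An^{1-1/d}$ nodes not yet covered. At most $n^{1/d}/A$ slabs are chosen. If $A$ is large, at most $C_0n/A^d\le n/2$ nodes are covered for every $j$. Assign each other node to an index $j$ for which it is uncovered.

Repeat on the unassigned nodes with $n/2$ in place of $n$, and so on. The resulting bounds $A(n/2^i)^{1-1/d}$ have sum at most $Cn^{1-1/d}$. ∎

For a finitely supported signed measure $\mu$ on $\mathbb R^d$, put $D_\mu(\theta)=\mu\{x:\theta\cdot\tilde x\ge0\}$. Let $P$ be the standard Gaussian law on $\mathbb R^{d+1}$, and let $\beta=(\log L)/L$.

**Lemma 5.** *With probability at least $1-1/L$, the following holds for all large $K$. Every such $\mu$ that annihilates $V$ and has total variation at most $1$ satisfies*

$$P(|D_\mu|>t)\lesssim\beta t^{-p}\qquad(t>0).\tag{7}$$

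*Proof.* It suffices to treat dyadic $t\in[1/L,1]$. Apply Lemma 2 to the positive and negative parts of $\mu$, obtaining at most $m=\lceil Ct^{-p}\rceil$ atoms in all. Round their weights toward zero to multiples of $t/(8m)$. This gives $\mu'$ with $|D_\mu-D_{\mu'}|\le t/4$ everywhere.

As $\mu'$ ranges over all measures of this form, the sets $\{|D_{\mu'}|>t/2\}$ cut out at most

$$\big((2L+1)^d(16m/t+1)\big)^m\le L^{Cm}$$

subsets from $2L$ points. Apply Lemma 1 with $\eta=1/2$, $\delta=L^{-2}$ and $\tau=C_1\beta t^{-p}$. The total failure probability over all $t$ is at most $1/L$.

Outside the failure event, $P(|D_\mu|>t)\ge\tau$ implies that $|D_\mu(\theta_k)|>t/4$ for at least $L\tau/2$ indices. In that case

$$\sum_k|D_\mu(\theta_k)|\ge\tfrac18C_1t^{1-p}\log L\ge\tfrac18C_1\log2 .$$

But $\mu$ annihilates $V$, so Lemma 3 bounds this sum by $\Delta$. This is a contradiction for large $C_1$. ∎

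Now let $X$ and $y$ be given, and put $\eta=\varepsilon/14$. For each $j$ fix a real even function $\varphi_j$ with $\varphi_j(0)=1$. We require $\widehat\varphi_j$ to be nonnegative, smooth, and compactly supported in $\{\rho\omega:\rho>0,\ \omega\in\Gamma_j\}$. Then $|\varphi_j|\le1$. With $h=c_0q$, define

$$g(x)=\sum_{j=1}^d\sum_{x_i\in X_j}y_i\,\varphi_j\Big(\frac{x-x_i}{h}\Big).$$

Any $x$ is at distance less than $q$ from at most one node. By separation and rapid decay, the other nodes contribute at most $Cc_0^{d+1}$. The same reasoning applies to the gradient. For small $c_0$ we therefore have

$$|g|\le1+\eta,\qquad |g(x_i)-y_i|\le\eta,\qquad |\nabla g|\lesssim1/q.\tag{8}$$

Under $P$, the half-space $\{\theta\cdot\tilde x\ge0\}=\{\omega\cdot x\ge s\}$ has density $c_d(1+s^2)^{-(d+1)/2}$ in the variables $(\omega,s)$. By (5),

$$g(x)=\int a(\theta)H(\theta\cdot\tilde x)\,dP(\theta),\qquad a=c_d^{-1}(1+s^2)^{(d+1)/2}g_\omega'(s).$$

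The profiles $(\varphi_j)_\omega$ vanish for $\omega\notin\Gamma_j$ and are uniformly Schwartz. Hence, for every $m$,

$$|g_\omega'(s)|\le\frac{C_m}{h}\sum_{j:\,\omega\in\Gamma_j}\ \sum_{x_i\in X_j}\Big(1+\frac{|s-\omega\cdot x_i|}h\Big)^{-m}.\tag{9}$$

We claim that

$$\|a\|_{L^\infty}\lesssim n^{1-1/d}/q,\qquad \|a\|_{L^2(P)}^2\lesssim n/q.\tag{10}$$

The first bound follows from (9), Lemma 4 and the inequality $1+|s|\le2(1+|s-\omega\cdot x_i|/h)$. For the second, the region $|s|>2$ contributes $O(1)$, by (9) with $m$ large and $n\le q^{-d}$. Since $\widehat g$ is supported in $|\xi|\lesssim1/h$, formula (5) bounds the contribution of $|s|\le2$ by a constant times

$$h^{-d-1}\|g\|_{L^2}^2\le h^{-d-1}\|g\|_{L^\infty}\|g\|_{L^1}\lesssim n/h.$$

Let $\mu$ be as in Lemma 5. Split $\mu(g)=\int aD_\mu\,dP$ at the level $|D_\mu|=t_0:=n^{-1/d}$. Using (7), (10), $1<p<2$ and $\gamma=1-(2-p)/d$, we get

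$$|\mu(g)|\lesssim\|a\|_{L^2(P)}\big(\beta t_0^{2-p}\big)^{1/2}+\|a\|_{L^\infty}\,\beta t_0^{1-p}\lesssim\Big(\frac{\beta n^\gamma}q\Big)^{1/2}+\frac{\beta n^\gamma}q .$$

The assumption on $L$ makes $|\mu(g)|\le\eta$. By the Hahn–Banach theorem, $g$ is within $\eta$ of $V$ on every finite set. Since $V$ has finite dimension, compactness gives $N_1\in V$ with $|N_1-g|\le\eta$ on $\mathbb R^d$.

The residual of $N_1$ at the nodes is at most $2\eta$. Apply the same construction to this residual, and continue. The series converges in $V$ to an exact interpolant $N$ with

$$|N-g|\le\eta+\frac{2\eta(1+2\eta)}{1-2\eta}\le7\eta.$$

Together with (8), this proves the theorem. ∎

### A.5. Proof of Theorem 4

The nodes will be a random projective image of a checkerboard. A robust interpolant must correlate with a wave whose level hyperplanes share a common axis. The neurons that produce this correlation all cross near that axis, and unless they are numerous, their sum is large there.

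Call a finitely supported signed measure $a$ on $\mathbb R^d$ *balanced* if $|a(\mathcal H)|\le1$ for every half-space $\mathcal H$. This property is affinely invariant. The next lemma is a dual form of the Sobolev embedding in [13], and it is closely related to Alexander's discrepancy bound [1].

**Lemma 6.** *If $a$ is balanced and $U\in C_c^\infty(B(0,T))$, then*

$$\Big|\int U\,da\Big|\le C_T\|U\|_{L^2}^{1/2}\|U\|_{W^{d+1,2}}^{1/2}.$$

*Proof.* By (5), the left side is at most $\iint|U'_\omega|\,ds\,d\omega$. By Cauchy–Schwarz and Plancherel, the square of this integral is at most a constant times

$$\iint(1+s^2)|U'_\omega|^2\,ds\,d\omega\lesssim\int(1+|\xi|)^{d+1}\big(|\widehat U|^2+|\nabla\widehat U|^2\big)\,d\xi.$$

Apply Cauchy–Schwarz once more, to $U$ and to each $x_jU$. ∎

The next lemma is obtained by a Whitney-type decomposition.

**Lemma 7.** *Let $a$ be balanced and supported in a finite set $E$. Let $v:E\to\mathbb C$ satisfy $|v|\le1$ and vanish outside $B(0,T)$. Put*

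$$Q_z=1+\max_{z'\in E\setminus\{z\}}\frac{|v(z)-v(z')|}{|z-z'|}.$$

*Then*

$$\Big|\int v\,da\Big|\le C_T\sum_{t=1,\frac12,\frac14,\dots}t^{-1/2}\Big(\sum_{z:\,v(z)\ne0}\min\{1,tQ_z\}^2\Big)^{1/2}.$$

*Proof.* Let $\psi_{t,j}(x)=\psi(x/t-j)$, $j\in\mathbb Z^d$, be a partition of unity with $\psi\in C_c^\infty$. Whenever the support of $\psi_{t,j}$ meets $E$, choose a point $z_{t,j}$ of the intersection. Put $U_t=\sum_jv(z_{t,j})\psi_{t,j}$. For small $t$ we have $U_t=v$ on $E$. Also, on $E$,

$$U_t-U_{2t}=\sum_{j,j'}\big(v(z_{t,j})-v(z_{2t,j'})\big)\psi_{t,j}\psi_{2t,j'}.$$

In a nonzero term the two chosen points are within $Ct$ of each other, and one of them, say $z$, has $v(z)\neq0$. The coefficient is at most $C\min\{1,tQ_z\}$, and each $z$ occurs in a bounded number of terms.

The products of the $\psi$'s are smooth at scale $t$ and have bounded overlap. Lemma 6 therefore bounds the integral of the sum by $C_Tt^{-1/2}$ times the $\ell^2$ norm of its coefficients. The same argument applies to $U_1$. Summing over $t$ finishes the proof. ∎

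Fix a radial function $\chi$ with $\widehat\chi\in C_c^\infty(\mathbb R^d)$. For a finite symmetric set $\Theta\subset S^d$, define

$$Z_\xi(\Theta)=\sup_F\Big|\int F(\tilde u)\chi(u)e^{i\xi\cdot u}\,du\Big|.$$

The supremum is over all $F(Y)=\sum_{\theta\in\Theta}a_\theta\operatorname{sgn}(\theta\cdot Y)$ with $|F|\le1$ almost everywhere on $\mathbb R^{d+1}$. Put $\nu=d-1+p=d\gamma+1$, and let $R$ be a uniformly random rotation of $\mathbb R^{d+1}$.

**Lemma 8.** *For every $\eta>0$ there are $\delta,c,\lambda_0>0$, depending only on $d,\chi,\eta$, with the following property. Suppose that $|\xi|=\lambda\ge\lambda_0$, and that at most $c\lambda^\nu$ points of $\Theta$ are at geodesic distance greater than $\delta$ from $\{\pm e_{d+1}\}$. Then $\mathbb E\,Z_\xi(R\Theta)\le\eta$.*

*Proof.* We may assume $\xi=\lambda e_1$. We will choose a large $T$, then a small $\delta$, then a small $c$, and finally $\lambda_0$. Put

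$$L'=c\lambda^\nu,\qquad m=L'\lambda^{1-d}=c\lambda^p,\qquad h=\delta m^{-1/d}.$$

We take $\lambda_0$ so large that $m\ge1$ and $1/\lambda\le\delta$.

*Step 1: coordinates.* Let $\theta(\alpha,\beta)$ be the unit vector in the direction $(1,-\beta,-\alpha)$, where $\alpha\in\mathbb R$ and $\beta\in\mathbb R^{d-1}$. This parametrization of a hemisphere is $1$-Lipschitz. Almost surely, each antipodal pair in $R\Theta$ has one member in that hemisphere. An admissible $F$ thus corresponds to a measure $a$ with

$$F(Y)=\int\operatorname{sgn}(Y_1-\beta\cdot Y'-\alpha Y_{d+1})\,da(\alpha,\beta),\qquad Y=(Y_1,Y',Y_{d+1}).$$

Hence $|\int\operatorname{sgn}\ell\,da|\le1$ for every affine function $\ell$ with no zero on the support of $a$, including $\ell=1$. It follows that $a$ is balanced.

Take the Fourier transform of $\chi(u)e^{i\lambda u_1}$ along the line through $(1,-\beta)$. For large $\lambda$ it vanishes near the origin, and we obtain

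$$\int F(\tilde u)\chi(u)e^{i\lambda u_1}du=\frac1\lambda\int e^{i\lambda\alpha}W(\alpha,\lambda\beta)\,da,\tag{11}$$

where

$$W(\alpha,y)=\frac i\pi\int\widehat\chi\big(s,-(1+s/\lambda)y\big)\frac{e^{is\alpha}}{1+s/\lambda}\,ds.$$

Uniformly in large $\lambda$, the function $W$ vanishes for $|y|\ge C$, and $W$ and each of its derivatives are $O((1+|\alpha|)^{-2})$.

*Step 2: large $\alpha$.* Split $W$ by a smooth partition of unity in $\alpha$ into pieces supported in $|\alpha-j|\le1$, $j\in\mathbb Z$. In the variables $(\alpha-j,\beta)$, the $j$th piece of the integrand in (11) has support of measure $O(\lambda^{1-d})$. Its derivatives of order $k$ are $O(\lambda^k(1+|j|)^{-2})$. By Lemma 6 it contributes $O((1+|j|)^{-2})$ to (11).

At a cost of $C/T$, we may therefore replace $W$ by a function $W_T$ supported in $|\alpha|\le T$. From now on constants may depend on $T$. The integrand is supported in the tube

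$$\mathcal T=\{\theta(\alpha,\beta):|\alpha|\le T,\ |\beta|\le C/\lambda\},$$

whose measure is $O(\lambda^{1-d})$.

*Step 3: crowded places.* Let $\mathcal B\subset S^d$ consist of the points within $2\delta$ of $\pm e_{d+1}$, together with all other points $\theta$ for which

$$\#(\Theta\cap B(\theta,r))>\delta^{-d}L'r^d\quad\text{for some }r\in[1/\lambda,\delta].$$

Any disjoint family of these balls has $\sum r^d\le\delta^d$. By Vitali's covering lemma, the $1/\lambda$-neighbourhood of $\mathcal B$ has measure $O(\delta^d)$. Choose a smooth $\zeta:S^d\to[0,1]$ that is supported in this neighbourhood, equals $1$ on $\mathcal B$, and has derivatives of order $k$ of size $O(\lambda^k)$. Put $\zeta_R=\zeta\circ R^{-1}$.

The support of $e^{i\lambda\alpha}W_T\zeta_R$ has expected measure $O(\lambda^{1-d}\delta^d)$. By Lemma 6 and Jensen's inequality, the supremum over $F$ of its contribution to (11) has expectation $O(\delta^{d/2})$.

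*Step 4: the remaining part.* Let $v=e^{i\lambda\alpha}W_T(1-\zeta_R)$. As a function on the sphere, $v$ is bounded by $C$ and is $C\lambda$-Lipschitz. We apply Lemma 7, after normalizing $v$, in the stretched coordinates $z=(\alpha,\lambda\beta)$. In these coordinates $a$ is still balanced, $v$ has bounded support, and $Q_z\lesssim\lambda$.

A point with $v(z)\ne0$ comes from some $\theta\in\Theta\setminus\mathcal B$ with $R\theta\in\mathcal T$. There are at most $L'$ candidates $\theta$, and each lands in $\mathcal T$ with probability $O(\lambda^{1-d})$. Fix one, and condition on the value of $R\theta\in\mathcal T$. We claim that

$$\Pr(Q_z>\Lambda\mid R\theta)\lesssim(h\Lambda)^{-d}\qquad(\Lambda>0).\tag{12}$$

This is trivial if $\Lambda\le C/\delta$, because $h\le\delta$. It is also trivial if $\Lambda>C\lambda$.

In the remaining range, $Q_z>\Lambda$ requires another point $\theta'\in\Theta$, at geodesic distance $\rho$ from $\theta$, whose coordinates satisfy $|z-z'|\lesssim\min\{1,\lambda\rho\}/\Lambda$. Consequently

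$$\rho\lesssim1/\Lambda,\qquad|\beta-\beta'|\lesssim\min\{1/\lambda,\rho\}/\Lambda.$$

The second inequality places $R\theta'$ within distance $C\min\{1/\lambda,\rho\}/\Lambda$ of the great circle through $R\theta$ on which $\beta$ is constant. Conditionally, $R\theta'$ is uniform on the geodesic sphere of radius $\rho$ about $R\theta$. This event therefore has probability at most $C\Lambda^{1-d}\min\{1,(\lambda\rho)^{1-d}\}$.

Sum over $\theta'$, grouping the distances by $r=2^j/\lambda\lesssim1/\Lambda$, $j\ge0$. These radii lie in $[1/\lambda,\delta]$. Since $\theta\notin\mathcal B$, the sum is at most a constant times

$$\Lambda^{1-d}\sum_r\delta^{-d}L'r^d(\lambda r)^{1-d}\lesssim\delta^{-d}m\Lambda^{-d}=(h\Lambda)^{-d}.$$

This proves (12).

As $d\ge2$, inequality (12) also holds with exponent $3/2$ in place of $d$. Integrating it gives

$$\mathbb E\sum_{z:\,v(z)\ne0}\min\{1,tQ_z\}^2\lesssim m\min\{1,(t/h)^{3/2}\}.$$

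By Lemma 7 and Jensen's inequality, the supremum over $F$ of the contribution of $v$ to (11) has expectation at most a constant times

$$\frac{\sqrt m}\lambda\sum_tt^{-1/2}\min\{1,(t/h)^{3/4}\}\lesssim\frac1\lambda\sqrt{\frac mh}=\delta^{-1/2}c^{1/p}.$$

Altogether,

$$\mathbb E\,Z_\xi(R\Theta)\le C/T+C_T\big(\delta^{d/2}+\delta^{-1/2}c^{1/p}\big).$$

This is at most $\eta$ when the parameters are chosen in the stated order. ∎

We can now prove Theorem 4. We first fix four objects that depend only on $d$, $M$ and $\kappa$.

- Choose $\chi$ as above with $\chi\ge0$, $\int\chi=1$ and $\int_{|u|>1}\chi\le1/(8M)$. A dilated square of a real radial band-limited Schwartz function will do.
- Let $\psi_0\ge0$ be smooth, supported in $B(0,\kappa/8)$, with integral $1$. Define
$$\psi(u)=\sum_{j\in\mathbb Z^d}(-1)^{j_1+\dots+j_d}\psi_0(u-j)=\sum_{k\in(\mathbb Z+1/2)^d}\psi_ke^{2\pi ik\cdot u}.$$
Here $|\psi_k|\le1$, and the series converges absolutely.
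- Choose a finite set $\mathcal K$ of frequencies with $M\sum_{k\notin\mathcal K}|\psi_k|\le1/8$.
- Choose a neighbourhood $\mathcal U$ of the identity rotation with the following property. For $R\in\mathcal U$ and $|u|\le3$, the vector $R^{-1}\tilde u$ is a positive multiple of $(\pi_R(u),1)$, where $\pi_R$ is $2$-bi-Lipschitz and $|\pi_R|\le4$.

Take $\delta,c,\lambda_0$ from Lemma 8 with $\eta=\Pr(\mathcal U)/(16M|\mathcal K|)$.

Suppose that an $(M,\kappa)$-robust layer has $L\le c_0n^\gamma/q$. Put $\ell=n^{1/d}/5$ and $r=4q\ell$. By averaging, some $x_0\in\frac12B$ is within distance $r/\delta$ of at most $CrL/\delta$ of the layer's hyperplanes.

Let $\Theta$ consist of $\pm e_{d+1}$ and the unit vectors in the directions $\pm(rw_k,\ w_k\cdot x_0+b_k)$ with $w_k\ne0$. Such a vector is farther than $\delta$ from $\{\pm e_{d+1}\}$ only if its hyperplane is within $r/\delta$ of $x_0$. The number of these vectors is at most $Cc_0\ell^\nu/\delta$, which is at most $c\ell^\nu$ for small $c_0$. Since $|2\pi\ell k|\ge\ell$, Lemma 8 gives, for large $n$,

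$$\mathbb E\sum_{k\in\mathcal K}Z_{2\pi\ell k}(R\Theta)\le\frac{\Pr(\mathcal U)}{16M}.\tag{13}$$

For $R\in\mathcal U$, take the nodes and labels

$$x_j=x_0+r\,\pi_R(j/\ell),\qquad y_j=(-1)^{j_1+\dots+j_d}\qquad(j\in\mathbb Z^d,\ |j|\le2\ell).$$

There are at most $(5\ell)^d=n$ nodes. They lie in $B$, and their mutual distances are at least $r/(2\ell)=2q$. Let $N$ satisfy (4) for these data.

Since $H=\frac12(1+\operatorname{sgn})$ away from zero, we can write $N(x_0+rx)=F_0(\tilde x)$ almost everywhere, with $F_0$ a combination of the functions $\operatorname{sgn}(\theta\cdot Y)$, $\theta\in\Theta$. The function $F_0$ is odd and homogeneous of degree zero. As $|N|\le M$ on $\mathbb R^d$, we get $|F_0|\le M$ almost everywhere. Put $F=F_0\circ R^{-1}$. Then $F/M$ is admissible for $R\Theta$, and $F(\tilde u)=N(x_0+r\pi_R(u))$ for almost all $|u|\le3$.

The map $u\mapsto x_0+r\pi_R(u)$ sends $B(j/\ell,\kappa/(8\ell))$ into $B(x_j,\kappa q)$. By (4), $F(\tilde u)\psi(\ell u)\ge\frac12|\psi(\ell u)|$ for almost all $|u|\le1$. The periodic function $|\psi|$ has mean $1$, so for large $\ell$,

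$$\int F(\tilde u)\chi(u)\psi(\ell u)\,du\ge\frac12\int\chi(u)|\psi(\ell u)|\,du-\Big(M+\frac12\Big)\int_{|u|>1}\chi(u)|\psi(\ell u)|\,du\ge\frac14 .$$

Expand $\psi$ in its Fourier series. The frequencies outside $\mathcal K$ contribute at most $1/8$, and therefore

$$\sum_{k\in\mathcal K}Z_{2\pi\ell k}(R\Theta)\ge\frac1{8M}\qquad\text{for every }R\in\mathcal U.$$

This contradicts (13). Hence $L>c_0n^\gamma/q$. ∎
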